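\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ID}{I_{\mathcal D}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\MA}{\mathrm{MA}}

\begin{document}
\title{On the Approximation of the Distribution Index:\\ A Complexity Classification for MUS-Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution index $\ID$ measures the inconsistency of a propositional knowledge base by the number of its conflicts that can be repaired independently. Jabbour et al.\ showed that the underlying packing problem is NP-hard, and Thimm and Wallner located the exact computation of the measure on the third level of the polynomial hierarchy. In this paper, we determine the complexity of approximating it. For bases of $n$ formulae and fixed rationals $0<\beta\le\alpha<1$, distinguishing $\ID\ge n^\alpha$ from $\ID<n^\beta$ is $\Sigma_3^p$-complete when $\beta>2\alpha-1$. Otherwise it is complete for a randomized extension of $\Sigma_2^p$ contained in $\Pi_3^p$. In particular, approximation within $n^{1/2-\varepsilon}$ is $\Sigma_3^p$-hard, even if each formula consists of at most two 3-clauses, whereas a randomized polynomial-time algorithm with a $\Sigma_2^p$ oracle achieves the factor $\sqrt n$. Moreover, if each formula is a single clause, all these gap problems become $\Sigma_2^p$-complete, and it is $\Sigma_2^p$-hard to distinguish $\ID=1$ from $\ID\ge n^{1-\varepsilon}$.
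\end{abstract}

\section{Introduction}\label{sec:intro}

A knowledge base (KB) assembled from many sources will often contradict itself. Inconsistency measures quantify such contradictions, and many of them are defined from the minimal unsatisfiable subsets (MUSes) of the base \cite{HK10}. Jabbour, Ma, Raddaoui, Sa\"is and Salhi \cite{JMRSS14} studied a measure of this kind with an operational meaning (see also \cite{JMR14}). Their \emph{distribution index} $\ID(K)$ is the largest number of disjoint MUSes of $K$ whose union contains no further MUS. Each of these MUSes can be handed to a different expert, and the repaired parts remain consistent together. Refinements of the measure appear in \cite{JMRSS15,JMRSS16}.

To compute $\ID$, the authors of \cite{JMRSS14} enumerate the MUSes and then solve a \emph{maximum closed set packing} problem. Their complexity theorem states that this problem is NP-hard, and they leave lower bounds for the measure itself to future work. When the sets have size two, closed set packing is the induced matching problem, which is also very hard to approximate \cite{CLN13}. These results concern explicitly listed sets, for which the problem lies in NP. A KB, however, can have exponentially many MUSes. Taking the KB as input, Thimm and Wallner \cite{TW19} located the decision problems of the measure, there called $I_{CC}$, on the third level of the polynomial hierarchy. We claim no novelty for the complexity of exact computation.

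For comparing two bases or planning a repair, an estimate of $\ID$ would often be enough. One may hope that an estimate needs fewer quantifier alternations than the exact value. We determine for which polynomial gaps this is so. To our knowledge, no hardness of approximation beyond the first level of the hierarchy was known for this measure.

Writing $n$ for the number of formulae, we obtain the following results.
\begin{itemize}
\item We classify the problem of distinguishing $\ID\ge n^\alpha$ from $\ID<n^\beta$ for all fixed rationals $0<\beta\le\alpha<1$. It is $\Sigma_3^p$-complete if $\beta>2\alpha-1$. Otherwise it is complete for a class $\EE$ with $\Sigma_2^p\subseteq\EE\subseteq\Pi_3^p$.
\item We deduce that approximating $\ID$ within $n^{1/2-\varepsilon}$ is $\Sigma_3^p$-hard, and we achieve the factor $\sqrt n$ in randomized polynomial time with a $\Sigma_2^p$ oracle. The hardness holds when every formula consists of at most two 3-clauses.
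\item For Horn formulae, we show that the same line $\beta=2\alpha-1$ separates $\Sigma_2^p$-completeness from membership in $\MA$.
\item For sets of clauses, we prove that $\ID$ is the largest number of variable-disjoint MUSes. All the gap problems are then $\Sigma_2^p$-complete, and even distinguishing $\ID=1$ from $\ID\ge n^{1-\varepsilon}$ is $\Sigma_2^p$-hard.
\end{itemize}

The closest work in method is that of Mossel and Umans \cite{MU02}. They showed that approximating the VC dimension of a succinctly given family is $\Sigma_3^p$-hard within $2-\varepsilon$, possible in $\AM$ within $2$, and $\AM$-hard for much larger factors. They also treated $q$-ary alphabets, where the threshold is $q$. We borrow from them the use of a Sauer--Shelah type bound for the upper bound and of dispersers for Arthur--Merlin hardness. The gate in our clausal reduction adapts the disperser technique of Umans \cite{Uma99}. A difficulty specific to $\ID$ is that the MUSes added by a reduction to spoil one packing may themselves form a large packing. We introduce \emph{conflict schemes} to prevent this.

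Sections \ref{sec:prelim} and \ref{sec:index} fix the notation and state the main theorem. Section \ref{sec:upper} proves the upper bound for wide gaps. Conflict schemes are defined in Section \ref{sec:schemes} and applied in Section \ref{sec:hard}. Section \ref{sec:clausal} deals with sets of clauses, and Section \ref{sec:conclusion} closes with some open questions.

\section{Preliminaries}\label{sec:prelim}

A KB is a finite set of propositional formulae. A \emph{clause} is a nonempty disjunction of literals. It is a \emph{3-clause} if it has at most three literals, and it is \emph{Horn} if at most one literal is positive. A \emph{Horn formula} is a conjunction of Horn clauses. We write $[N]=\{1,\dots,N\}$.

\begin{definition}[MUS]
A MUS of a KB $K$ is an inconsistent subset of $K$ all of whose proper subsets are consistent.
\end{definition}

All complexity classes are taken as classes of promise problems, and reductions are deterministic polynomial-time many-one reductions. For $\varphi$ in conjunctive normal form (CNF), deciding $\exists x\forall y\exists z\,\varphi$ is $\Sigma_3^p$-complete and deciding $\exists x\forall y\,\neg\varphi$ is $\Sigma_2^p$-complete \cite{Sto76,Wra76}. We also need the class obtained from $\Sigma_2^p$ by letting the verifier run an Arthur--Merlin protocol.

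\begin{definition}[The class $\EE$]\label{def:E}
A promise problem is in $\EE$ if there are predicates $P\in\coNP$ and $A\in\NP$ such that, with $x$ and $r$ ranging over strings of fixed polynomial lengths in $|w|$:
\begin{itemize}
\item if $w$ is a yes-instance, then some $x$ satisfies $P(w,x)$ and satisfies $A(w,x,r)$ for all $r$;
\item if $w$ is a no-instance, then every $x$ satisfying $P(w,x)$ has $\Pr_r[A(w,x,r)]\le 1/3$.
\end{itemize}
\end{definition}

Omitting $A$ gives $\Sigma_2^p$, and omitting $x$ and $P$ gives $\AM$. Taking both predicates in polynomial time gives $\MA$. It follows from the definition that $\EE=\Sigma_2^p$ if and only if $\AM\subseteq\Sigma_2^p$.

\begin{proposition}\label{prop:E}
$\EE\subseteq\Pi_3^p$ and $\MA\subseteq\Pi_2^p$.
\end{proposition}

\begin{proof}
We use the standard exchange of quantifiers. Say that a tuple $(r_1,\dots,r_{|x|+j})$, with $j\ge1$, \emph{passes} if some $x$ satisfies $P(w,x)$ and all the $A(w,x,r_i)$. This is a $\Sigma_2^p$ property, and an NP property in the case of $\MA$. On a yes-instance every tuple passes. On a no-instance a random tuple passes with probability at most $2^{|x|}3^{-|x|-j}\le3^{-j}$, so some tuple does not pass.
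\end{proof}

Thus, unless the polynomial hierarchy collapses, no problem in $\EE$ is $\Sigma_3^p$-hard and no problem in $\MA$ is $\Sigma_2^p$-hard.

We use the Cook--Levin theorem in the following form. Given an NP property of subsets $S$ of an explicit set $E$, one can build in polynomial time a CNF formula $\Phi$, with variables $v_e$ $(e\in E)$ and auxiliary variables, which is satisfiable with $\{e\mid v_e\text{ true}\}=S$ exactly when $S$ has the property. We say that $\Phi$ \emph{expresses} the property.

Our last tool is an explicit disperser. It is obtained by listing, over all seeds, the outputs of the extractor of Guruswami, Umans and Vadhan with min-entropy $2\mu$, output length $\mu$, error $1/4$ and seed length $O(\log\nu)$.

\begin{theorem}[\cite{GUV09}]\label{thm:disp}
There are a constant $c$ and a polynomial-time algorithm which, given $\rho\in\{0,1\}^\nu$ and an integer $1\le\mu\le\nu/2$, outputs a set $\Gamma_\mu(\rho)\subseteq\{0,1\}^\mu$ of size at most $\nu^c$, such that every $R\subseteq\{0,1\}^\nu$ with $|R|\ge4^\mu$ satisfies $|\bigcup_{\rho\in R}\Gamma_\mu(\rho)|\ge\frac34\,2^\mu$.
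\end{theorem}

\section{The Distribution Index}\label{sec:index}

Let us recall the measure in its packing form, which is shown in \cite{JMRSS14} to agree with the definition by partial MUS-decompositions.

\begin{definition}[Distribution index \cite{JMRSS14}]
A \emph{closed packing} of $K$ is a family $\MM$ of pairwise disjoint MUSes of $K$ such that every MUS contained in $\bigcup\MM$ belongs to $\MM$. The distribution index $\ID(K)$ is the largest size of a closed packing of $K$.
\end{definition}

\begin{example}\label{ex:basic}
In $K=\{a,\neg a,a\wedge b,\neg a\wedge b\}$, the MUSes $\{a,\neg a\}$ and $\{a\wedge b,\neg a\wedge b\}$ are disjoint, but their union also contains the MUS $\{a,\neg a\wedge b\}$. Here $\ID(K)=1$. For $K'=\{a\wedge c,\neg a,b\wedge c,\neg b\}$ we have $\ID(K')=2$.
\end{example}

A subfamily of a closed packing is a closed packing. If two bases share no variable, each MUS of their union lies in one of them, so their indices add. In particular, \emph{padding} a KB with fresh variables, each taken as a formula, leaves $\ID$ unchanged.

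\begin{lemma}\label{lem:trans}
Let $M_1,\dots,M_k$ be pairwise disjoint inconsistent subsets of $K$ with union $U$. They form a closed packing if and only if $U\setminus\{\gamma_1,\dots,\gamma_k\}$ is consistent for every $(\gamma_1,\dots,\gamma_k)\in M_1\times\dots\times M_k$.
\end{lemma}

\begin{proof}
The set $U\setminus\{\gamma_1,\dots,\gamma_k\}$ includes no $M_i$. For a closed packing it therefore includes no MUS, and is consistent. Conversely, every subset of $U$ that includes no $M_i$ lies in a set of this form. If all these sets are consistent, then every inconsistent subset of $U$ includes some $M_i$. Since the $M_i$ are disjoint and nonempty, they are exactly the MUSes of $U$.
\end{proof}

Lemma \ref{lem:trans} shows that deciding $\ID(K)\ge k$ is in $\Sigma_3^p$. For Horn formulae, whose consistency is decidable in polynomial time, it is in $\Sigma_2^p$.

\begin{definition}[Gap problem]
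For rationals $0<\beta\le\alpha<1$, an instance of $\Gap(\alpha,\beta)$ is a KB $K$ with $n\ge1$ formulae. It is a yes-instance if $\ID(K)\ge n^\alpha$ and a no-instance if $\ID(K)<n^\beta$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<\beta\le\alpha<1$ be fixed rationals.
\begin{itemize}
\item[(1)] If $\beta>2\alpha-1$, then $\Gap(\alpha,\beta)$ is $\Sigma_3^p$-complete, and its restriction to Horn formulae is $\Sigma_2^p$-complete. Both statements remain true when every formula is a conjunction of at most two 3-clauses.
\item[(2)] If $\beta\le2\alpha-1$, then $\Gap(\alpha,\beta)$ is $\EE$-complete, and its restriction to Horn formulae is in $\MA$.
\item[(3)] The restriction of $\Gap(\alpha,\beta)$ to sets of clauses is $\Sigma_2^p$-complete. Moreover, for sets of 3-clauses it is $\Sigma_2^p$-hard to distinguish $\ID(K)\ge n^\alpha$ from $\ID(K)=1$.
\end{itemize}
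\end{theorem}

Say that $v$ \emph{approximates $\ID(K)$ within} $\lambda$ if $v\le\ID(K)\le\lambda v$. An approximation within $n^{\alpha-\beta}$ decides $\Gap(\alpha,\beta)$, by comparing $v$ with $n^\beta$. Taking $\alpha=1/2$ in (1), $\alpha$ close to $1$ in (3), and $\beta$ small, we get:

\begin{corollary}\label{cor:approx}
For every fixed $0<\varepsilon<1/2$, approximating $\ID$ within $n^{1/2-\varepsilon}$ is $\Sigma_3^p$-hard, and approximating it within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard.
\end{corollary}

\section{Approximation by Random Repairs}\label{sec:upper}

The middle quantifier in Lemma \ref{lem:trans} ranges over all ways of deleting one formula from each $M_i$. In this section, we replace it by a random choice and bound the loss.

A set $W\subseteq M_1\times\dots\times M_k$ \emph{shatters} $T\subseteq[k]$ if its projection to $T$ is all of $\prod_{i\in T}M_i$. The empty set is shattered when $W\ne\emptyset$. The next lemma is the generalization of the Sauer--Shelah lemma due to Karpovsky and Milman \cite{KM78}. We include its short proof.

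\begin{lemma}\label{lem:KM}
Let $M_1,\dots,M_k$ be nonempty finite sets, and let $X$ be a sum of $k$ independent Bernoulli variables with means $1/|M_i|$. If $W$ shatters no set of size $d$, then $|W|/\prod_i|M_i|\le\Pr[X<d]$.
\end{lemma}

\begin{proof}
By induction on $k$. The cases $d=0$ and $k=0$ are immediate. Otherwise, let $W'$ be the projection of $W$ to $[k-1]$, and let $W''$ consist of the points of $W'$ all of whose $|M_k|$ extensions are in $W$. Then $|W|\le(|M_k|-1)|W'|+|W''|$. The set $W'$ shatters no set of size $d$, and $W''$ shatters no set of size $d-1$. If $X'$ is the sum of the first $k-1$ variables, the density of $W$ is thus at most
\[
\Big(1-\frac1{|M_k|}\Big)\Pr[X'<d]+\frac1{|M_k|}\Pr[X'<d-1]=\Pr[X<d].\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Given a KB $K$ with $n$ formulae and $k\in[n]$, the problem of distinguishing $\ID(K)\ge k$ from $\ID(K)<k^2/n$ is in $\EE$. For Horn formulae it is in $\MA$.
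\end{proposition}

\begin{proof}
The string $x$ describes subsets $M_1,\dots,M_k$ of $K$, and $P$ states that they are pairwise disjoint and inconsistent. Let $W\subseteq\prod_iM_i$ be the set of tuples whose deletion from $\bigcup_iM_i$ leaves a consistent set. The string $r$ selects $4n^2$ tuples independently, and $A$ states that they all belong to $W$. Each tuple is selected by reducing a random $n$-bit number modulo $\prod_i|M_i|\le2^n$, which gives every tuple at least half of its uniform probability. We have $P\in\coNP$ and $A\in\NP$, and both are polynomial-time predicates for Horn formulae.

If $\ID(K)\ge k$, a closed packing of size $k$ is accepted for all $r$, by Lemma \ref{lem:trans}.

Now let $\delta=\ID(K)<k^2/n$, and let $x$ satisfy $P$. If $W$ shatters $T$, then $\{M_i\mid i\in T\}$ is a closed packing by Lemma \ref{lem:trans}. So $W$ shatters no set of size $\delta+1$. For $X$ as in Lemma \ref{lem:KM},
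\[
\delta+\frac1n\le\frac{k^2}{n}\le\sum_{i=1}^k\frac1{|M_i|}=\mathbb E[X]\le\delta+k\Pr[X>\delta].
\]
The first inequality holds because $n\delta$ and $k^2$ are integers. The second follows from the Cauchy--Schwarz inequality and $\sum_i|M_i|\le n$. Hence $\Pr[X>\delta]\ge1/n^2$, and by Lemma \ref{lem:KM} at least a $1/n^2$ fraction of the tuples lie outside $W$. Therefore $A$ holds with probability at most $(1-1/(2n^2))^{4n^2}\le e^{-2}<1/3$.
\end{proof}

If $\beta\le2\alpha-1$, then $k=\lceil n^\alpha\rceil$ satisfies $k^2/n\ge n^\beta$. This proves both membership claims of Theorem \ref{thm:main}(2). It also yields an algorithm.

\begin{corollary}
A randomized polynomial-time algorithm with a $\Sigma_2^p$ oracle approximates $\ID$ within $\sqrt n$ with probability at least $2/3$. For Horn formulae an NP oracle suffices.
\end{corollary}

\begin{proof}
Output $0$ if $K$ is consistent. Otherwise, for each $k\in[n]$, consider the protocol of Proposition \ref{prop:upper}, draw a tuple as in the proof of Proposition \ref{prop:E} with $j=n$, and ask the oracle whether it passes. Take the largest $k$ whose tuple passes. Always $k\ge\ID(K)\ge1$. Except with probability $n3^{-n}\le1/3$, we also have $\ID(K)\ge k^2/n$. Then $v=\max\{1,k^2/n\}$ satisfies $v\le\ID(K)\le k\le\sqrt{nv}\le\sqrt n\,v$.
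\end{proof}

\section{Conflict Schemes}\label{sec:schemes}

We now describe the combinatorial structure shared by two of our reductions. Fix integers $s,N\ge1$ and finite sets $Q_1,\dots,Q_N$. For $i\in[N]$, \emph{column} $i$ consists of a \emph{body} $B_i$, \emph{tokens} $e_{i,\tau}$ for $\tau\in Q_i$, and \emph{selectors} $\xi_{i,j,b}$ for $j\in[s]$ and $b\in\{0,1\}$. For $x\in\{0,1\}^s$, put
\[
G_i(x)=\{B_i\}\cup\{e_{i,\tau}\mid\tau\in Q_i\}\cup\{\xi_{i,j,x_j}\mid j\in[s]\}.
\]
A \emph{pattern} is a function $\pi$ with nonempty domain $T\subseteq[N]$ and with $\pi(i)\in Q_i$ for $i\in T$.

\begin{definition}[Conflict scheme]
A conflict scheme consists of a set $V\subseteq\{0,1\}^s$ and, for each $x\in V$, a set $F_x$ of patterns. Its \emph{conflicts} are:
\begin{itemize}
\item the \emph{clashes} $\{\xi_{i,j,0},\xi_{i',j,1}\}$, for $i,i'\in[N]$ and $j\in[s]$;
\item the \emph{blocks} $G_i(x)$, for $i\in[N]$ and $x\in V$;
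\item the \emph{trails} $\{B_h\}\cup\bigcup_{i\in T}\big(G_i(x)\setminus\{e_{i,\pi(i)}\}\big)$, for $x\in V$, $\pi\in F_x$ with domain $T$, and $1\le h<\min T$.
\end{itemize}
A KB \emph{realizes} the scheme if its formulae correspond bijectively to the elements of the columns, in such a way that a subset is inconsistent exactly when it includes a conflict.
\end{definition}

The blocks form the intended packing. Clashes make them agree on $x$, and trails spoil the packing when $x$ is a wrong guess. We call $B_h$ the \emph{trigger} of the trail. Any earlier body can replace the trigger, and this is what prevents trails from being packed together.

\begin{proposition}\label{prop:scheme}
Let $K$ realize a conflict scheme, and let $s\le d\le N$.
\begin{itemize}
\item[(a)] If $F_x=\emptyset$ for some $x\in V$, then $\ID(K)\ge N$.
\item[(b)] If, for every $x\in V$, every $d$-element subset of $[N]$ is the domain of a pattern in $F_x$, then $\ID(K)\le d$.
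\end{itemize}
\end{proposition}

\begin{proof}
(a) The only conflicts included in $\bigcup_iG_i(x)$ are the $N$ disjoint blocks $G_i(x)$. They form a closed packing by Lemma \ref{lem:trans}.

(b) Let $\MM$ be a nonempty closed packing with union $U$. Every member of $\MM$ is a conflict, and so has at least two elements. Since $\MM$ is closed,
\begin{equation}\label{eq:closed}
\text{every conflict included in $U$ includes a member of $\MM$.}
\end{equation}
In particular, the two elements of a clash cannot lie in two different members.

Suppose that some member is a clash $\{\xi_{i,j,0},\xi_{i',j,1}\}$. Then no other member contains a selector with second index $j$. Blocks and trails contain such selectors for every $j$. So all members are clashes, with distinct values of $j$, and $|\MM|\le s\le d$.

Otherwise all members are blocks or trails. They are built on the same $x\in V$, since two different strings would give a clash across two members. Let $h$ be the least index with $B_h\in U$, and let $M_0$ be the member containing $B_h$.

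Assume that a member $M\ne M_0$ is a trail, with trigger $B_{h'}$. Then $h<h'$, so $(M\setminus\{B_{h'}\})\cup\{B_h\}$ is a trail included in $U$. It misses an element of $M$, has only one element of $M_0$, and meets no other member. This contradicts \eqref{eq:closed}.

Hence all members other than $M_0$ are blocks $G_i(x)$ with $i>h$. Assume that there are at least $d$ of them, and choose $\pi\in F_x$ whose domain consists of $d$ of their indices. The trail with pattern $\pi$ and trigger $B_h$ is included in $U$. It misses a token of each of these $d$ blocks, has only one element of $M_0$, and meets no other member. This again contradicts \eqref{eq:closed}. Thus $|\MM|\le d$.
\end{proof}

\section{Hardness of Approximating $\ID(K)$}\label{sec:hard}

\subsection{Encoding Counterexamples by Linked Lists}

We treat the two cases of Theorem \ref{thm:main}(1) together. Let $\varphi$ be in CNF. By adding dummy variables, we may assume that $x$ and $y$ both have $s\ge1$ bits.
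\begin{itemize}
\item In the \emph{general case}, $\Psi=\exists x\forall y\exists z\,\varphi$, and $(x,y)$ is \emph{bad} if $\varphi(x,y,\cdot)$ is unsatisfiable.
\item In the \emph{Horn case}, $\Psi=\exists x\forall y\,\neg\varphi$, and $(x,y)$ is \emph{bad} if $\varphi(x,y)$ is true.
\end{itemize}
In both cases, $\Psi$ is true if and only if some $x$ belongs to no bad pair.

For $N\ge s$, the \emph{list scheme} of $\Psi$ has $V=\{0,1\}^s$ and $Q_i=\{i+1,\dots,N+1\}\times\{0,1\}$. The set $F_x$ consists of the patterns with domain $\{i_1,\dots,i_s\}$ given by
\[
\pi(i_k)=(i_{k+1},y_k)\qquad(k\in[s]),
\]
where $1\le i_1<\dots<i_{s+1}\le N+1$ and $(x,y)$ is bad. That is, the token missing from a column names a later column and a bit, and the bits along the resulting list spell a counterexample to $x$.

\begin{example}
Let $s=2$ and $N=9$, and suppose that $(x,01)$ is bad. Then $\{B_1\}\cup(G_3(x)\setminus\{e_{3,(7,0)}\})\cup(G_7(x)\setminus\{e_{7,(10,1)}\})$ is a trail. Hence $G_1(x)$, $G_3(x)$ and $G_7(x)$ do not form a closed packing.
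\end{example}

\begin{proposition}\label{prop:list}
Given $\Psi$ and $N\ge s$, one can build, in time polynomial in $N$ and $|\Psi|$, a KB $K$ of CNF formulae with $O(N^2|\Psi|)$ literal occurrences in total, such that $\ID(K)\ge N$ if $\Psi$ is true and $\ID(K)\le s$ otherwise. In the Horn case, all formulae are Horn.
\end{proposition}

\begin{proof}
If $\Psi$ is true, some $F_x$ is empty. If $\Psi$ is false, then for every $x$ each $s$-element subset of $[N]$ is the domain of a pattern in $F_x$ (take $i_{s+1}=N+1$). By Proposition \ref{prop:scheme}, it suffices to realize the list scheme.

\emph{Construction.} Each token $e_{i,\tau}$ is a variable, and
\[
\xi_{i,j,b}=u_{i,j}\wedge p_{j,b}\wedge\neg p_{j,1-b}.
\]
Let $Z_i=\{u_{i,j}\mid j\in[s]\}\cup\{e_{i,\tau}\mid\tau\in Q_i\}$. The body $B_i$ is the conjunction of a formula $\Theta_i$, described below, and of the following Horn clauses, where $b,b'$ range over $\{0,1\}$:
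\begin{align}
&\textstyle\bigwedge Z_i\to\bot, \label{b1}\\
&\textstyle\bigwedge(Z_i\setminus\{e_{i,\tau}\})\to\sigma_{i,\tau} &&(\tau\in Q_i),\label{b2}\\
&\sigma_{i,(l,b)}\to q_{i,1,b} &&(i<l\le N+1),\label{b3}\\
&\sigma_{i,(l,b)}\wedge q_{l,j,b'}\to q_{i,j+1,b'} &&(i<l\le N,\ 1\le j<s),\label{b4}\\
&a_l &&(i<l\le N),\label{b5}\\
&a_i\wedge q_{i,s,b}\to f_i. \label{b6}
\end{align}

In the general case, $\Theta_i$ is obtained from $\varphi$ as follows. Replace each literal asserting $x_j=b$ by $\neg p_{j,1-b}$, and each literal asserting $y_j=b$ by $\neg q_{i,j,1-b}$. Replace $z$ by a copy private to $\Theta_i$, and add $\neg f_i$ to every clause.

In the Horn case, $\Theta_i$ has a private variable $z_{i,C}$ for each clause $C$ of $\varphi$. It contains $p_{j,b}\to z_{i,C}$ whenever $C$ has a literal asserting $x_j=b$, and $q_{i,j,b}\to z_{i,C}$ whenever $C$ has a literal asserting $y_j=b$. Finally, it contains $f_i\wedge\bigwedge_Cz_{i,C}\to\bot$.

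Say that an assignment \emph{encodes $(x,y)$ at $i$} if $p_{j,b}$ is true exactly for $b=x_j$, and $q_{i,j,b}$ is true exactly for $b=y_j$. In both cases:
\begin{itemize}
\item[(T1)] the non-private variables occur only negatively in $\Theta_i$;
\item[(T2)] if $f_i$ is false, the private variables can be set to satisfy $\Theta_i$;
\item[(T3)] if $f_i$ is true and $(x,y)$ is encoded at $i$, the private variables can be set to satisfy $\Theta_i$ if and only if $(x,y)$ is not bad.
\end{itemize}

\emph{Conflicts are inconsistent.} This is clear for clashes, and follows from \eqref{b1} for blocks. Suppose that a trail, with bad pair $(x,y)$ and indices $h<i_1<\dots<i_{s+1}$, has a model. By \eqref{b2}, all $\sigma_{i_k,(i_{k+1},y_k)}$ are true. By \eqref{b3}, \eqref{b4} and induction on $j$, the variable $q_{i_k,j,y_{k+j-1}}$ is true whenever $k+j-1\le s$. In particular, all $q_{i_1,j,y_j}$ are true. The trigger makes $a_{i_1}$ true, so $f_{i_1}$ is true by \eqref{b6}. The selectors make $p_{j,b}$ true exactly for $b=x_j$. By (T1), resetting all $q_{i_1,j,1-y_j}$ to false keeps $\Theta_{i_1}$ satisfied. This contradicts (T3).

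\emph{Sets without conflicts are consistent.} Let $S\subseteq K$ include no conflict. As it includes no clash, there is an $x$ such that all its selectors have the form $\xi_{i,j,x_j}$. Make a variable $e_{i,\tau}$, $u_{i,j}$ or $p_{j,b}$ true exactly when it occurs positively in a token or selector of $S$. This satisfies the tokens and selectors of $S$. As $S$ includes no block, \eqref{b1} holds whenever $B_i\in S$.

Make $\sigma_{i,\tau}$ true exactly when $G_i(x)\setminus\{e_{i,\tau}\}\subseteq S$. For each $i$ this happens for at most one $\tau$, again because $S$ includes no block. If it happens for $\tau=(l,b)$, call $i$ \emph{live}, with \emph{pointer} $l$ and \emph{bit} $b$. Define the remaining non-private variables as follows:
\begin{itemize}
\item $q_{i,1,b}$ is true iff $i$ is live with bit $b$;
\item $q_{i,j+1,b}$ is true iff $i$ is live with a pointer $l\le N$ such that $q_{l,j,b}$ is true;
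\item $a_i$ is true iff $B_h\in S$ for some $h<i$;
\item $f_i$ is true iff $a_i$ and some $q_{i,s,b}$ are true.
\end{itemize}
Then \eqref{b2}--\eqref{b6} hold for all bodies in $S$.

If $f_i$ is false, we satisfy $\Theta_i$ by (T2). If $f_i$ is true, the pointers lead through $s$ live columns $i=i_1<\dots<i_s$. Their bits form a string $y$, and $(x,y)$ is encoded at $i$. Moreover, $B_h\in S$ for some $h<i$. Since $S$ includes no trail, $(x,y)$ is not bad, and we satisfy $\Theta_i$ by (T3). Thus $S$ is consistent.

\emph{Size.} Apart from \eqref{b2}, each column has $O(Ns+|\varphi|)$ literal occurrences. To shorten \eqref{b2}, write $Z_i=\{v_1,\dots,v_m\}$ and take fresh variables $L_0,\dots,L_m$ and $R_1,\dots,R_{m+1}$, private to $B_i$. Replace \eqref{b2} by the unit clauses $L_0$ and $R_{m+1}$, the clauses $L_{k-1}\wedge v_k\to L_k$ and $R_{k+1}\wedge v_k\to R_k$ for $k\in[m]$, and the clause $L_{k-1}\wedge R_{k+1}\to\sigma_{i,\tau}$ whenever $v_k=e_{i,\tau}$. These clauses imply \eqref{b2}. Conversely, a model of \eqref{b2} satisfies them after setting $L_k=v_1\wedge\dots\wedge v_k$ and $R_k=v_k\wedge\dots\wedge v_m$. The consistent subsets of $K$ are therefore unchanged, and the new clauses have $O(N+s)$ literal occurrences.
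\end{proof}

\subsection{Two Clauses per Formula}

The bodies are long formulae. The next lemma cuts them into pieces of constant size.

\begin{lemma}\label{lem:split}
A KB $K$ of CNF formulae with $\ell$ literal occurrences can be transformed in polynomial time into a KB $K'$ of $O(\ell)$ formulae, each a conjunction of two 3-clauses, with $\ID(K')=\ID(K)$. If all formulae of $K$ are Horn, so are those of $K'$.
\end{lemma}

\begin{proof}
For each $\gamma\in K$, take a fresh variable $g$ and add $\neg g$ to every clause of $\gamma$. While some clause $l_1\vee l_2\vee C$ has more than three literals, replace it by $l_1\vee l_2\vee w$ and $\neg w\vee C$, with $w$ fresh. In a Horn clause, choose $l_1$ and $l_2$ negative. Let $C_1,\dots,C_m$ be the resulting clauses. Take fresh variables $g_1,\dots,g_{m-1}$, put $g_m=g$, and replace $\gamma$ by the \emph{pieces}
\[
g_1\wedge C_1,\qquad(g_{k-1}\to g_k)\wedge C_k\quad(2\le k\le m).
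\]
All the pieces together force $g$. So an assignment of the original variables extends to a model of all the pieces if and only if it satisfies $\gamma$. If piece $k$ is omitted, every assignment extends to a model of the others: make $g_1,\dots,g_{k-1}$ true and $g_k,\dots,g_m$ false, which satisfies every clause before splitting, and set the variables $w$ accordingly.

Different formulae use different fresh variables. Hence a subset of $K'$ is inconsistent if and only if it contains all the pieces of all the formulae in some inconsistent subset of $K$. Replacing formulae by their sets of pieces is thus a bijection between the MUSes of $K$ and those of $K'$. It preserves disjointness and inclusion in a union, in both directions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Membership was noted after Lemma \ref{lem:trans}. By Proposition \ref{prop:list} and Lemma \ref{lem:split}, there is an integer constant $c_0\ge1$ such that $\Psi$ and $N$ yield a base of at most $c_0|\Psi|N^2$ formulae of the required form. Its index is at least $N$ if $\Psi$ is true, and at most $s$ otherwise.

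Fix a positive integer $D$ such that $\alpha D$ and $\beta D$ are integers and $(1+\beta-2\alpha)D\ge2$. Put $t=c_0|\Psi|+1>s$ and $N=t^{(\alpha-\beta)D+1}$. Take $t^{\beta D-1}$ copies of the base on disjoint variables. The number of formulae is at most
\[
t\cdot N^2\cdot t^{\beta D-1}=t^{(2\alpha-\beta)D+2}\le t^D,
\]
and we pad it to $n=t^D$. If $\Psi$ is true, the index is at least $Nt^{\beta D-1}=n^\alpha$. Otherwise it is at most $st^{\beta D-1}<n^\beta$.
\end{proof}

\subsection{Completeness for Wide Gaps}

A second conflict scheme shows that the upper bound of Section \ref{sec:upper} gives the right class.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Only $\EE$-hardness remains to be proved. Let $P$ and $A$ be as in Definition \ref{def:E}, let $w$ be an instance, and assume $s=|x|\ge1$. Put $t=\max\{2s+3,|r|\}$, and extend $r$ to $t$ bits by unused bits. Fix an integer $D\ge3$ with $\beta D\ge2$ and $(1-\alpha)D\ge1$, and put $N=t^{D-1}\ge2t$. Define
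\[
R_x=\{\rho\in\{0,1\}^N\mid A(w,x,r)\text{ holds for all }r\in\Gamma_t(\rho)\}.
\]
Membership in $R_x$ is an NP property. Consider the scheme with $Q_i=\{0,1\}$ and $V=\{x\mid P(w,x)\}$, in which $F_x$ consists of the patterns that have no extension in $R_x$.

\emph{Realization.} We claim that including no conflict is an NP property of a set $S$ of elements. Clashes are detected directly, so assume that there is none. Call $i$ \emph{ready} if $S$ contains $B_i$ and, for each $j$, a selector $\xi_{i,j,b}$. If no column is ready, $S$ includes no conflict. Otherwise the selectors determine $x$. Let $h$ be the least index of a body in $S$. Let $T$ be the set of ready columns $i>h$ with exactly one token in $S$, and let $e_{i,\pi(i)}$ be the token missing from column $i\in T$.

If $x\notin V$, then $S$ includes no conflict. If $x\in V$, then $S$ includes a block exactly when some ready column has both tokens in $S$. When it includes no block, the patterns of the trails in $S$ are exactly the restrictions of $\pi$ that lie in $F_x$. Some restriction lies in $F_x$ if and only if $T\ne\emptyset$ and $\pi$ has no extension in $R_x$. Hence $S$ includes no conflict if and only if
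\begin{itemize}
\item $P(w,x)$ is false, or
\item no ready column has both tokens in $S$, and either $T=\emptyset$ or $\pi$ has an extension in $R_x$.
\end{itemize}
Both conditions are in NP, which proves the claim.

Let $\Phi$ express this property, and let $K$ consist of the formulae $v_e\wedge\Phi$, one for each element $e$. A subset of $K$ is consistent if and only if it is contained in a set that includes no conflict, that is, if and only if it includes no conflict itself. So $K$ realizes the scheme. It has $(2s+3)N\le t^D$ formulae, and we pad it to $n=t^D$.

\emph{The gap.} If $w$ is a yes-instance, some $x\in V$ has $R_x=\{0,1\}^N$, and so $F_x=\emptyset$. Proposition \ref{prop:scheme}(a) gives $\ID(K)\ge N\ge n^\alpha$.

If $w$ is a no-instance and $x\in V$, the sets $\Gamma_t(\rho)$ with $\rho\in R_x$ cover at most a third of $\{0,1\}^t$. By Theorem \ref{thm:disp}, $|R_x|<2^{2t}$. Hence, on every set of $2t$ columns, some pattern has no extension in $R_x$. Proposition \ref{prop:scheme}(b) gives $\ID(K)\le2t<t^2\le n^\beta$.
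\end{proof}

\section{Clausal Knowledge Bases}\label{sec:clausal}

MUS enumerators usually take a set of clauses as input. In this section, we show that the measure has a simpler structure on such bases, and that it is nevertheless hard to approximate within $n^{1-\varepsilon}$.

\subsection{Variable-Disjoint MUSes}

\begin{proposition}\label{prop:clausal}
A family of MUSes of a set of clauses is a closed packing if and only if no two of its members share a variable.
\end{proposition}

\begin{proof}
\emph{Part $\Leftarrow$.} The members are disjoint. Deleting a clause from each leaves consistent sets on disjoint variables, whose union is consistent. Lemma \ref{lem:trans} applies.

\emph{Part $\Rightarrow$.} If $C$ belongs to a MUS $M$, every model of $M\setminus\{C\}$ falsifies all literals of $C$. It follows that each variable of $M$ occurs in $M$ with both signs, since otherwise flipping it in such a model would satisfy $M$.

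Suppose that distinct members $M$ and $M'$ of a closed packing share a variable $v$. Choose $C\in M$ containing $v$ and $C'\in M'$ containing $\neg v$. Then $M\setminus\{C\}$ entails $\neg v$, and $M'\setminus\{C'\}$ entails $v$. This contradicts Lemma \ref{lem:trans} for the closed packing $\{M,M'\}$.
\end{proof}

The base $K'$ of Example \ref{ex:basic} shows that this characterization fails with two clauses per formula.

For a set of clauses, $\ID(K)\ge k$ thus holds exactly when there are $k$ inconsistent subsets on pairwise disjoint variables. This condition is in $\Sigma_2^p$, and it is in NP for Horn clauses. Consequently, two clauses per formula cannot be replaced by one in Theorem \ref{thm:main}(1), unless the polynomial hierarchy collapses.

\subsection{A Network of Majority Gates}

Our last reduction uses a gate that computes majority when a given sentence is false, and that also fires on a small set of inputs when the sentence is true. We connect many copies in a butterfly network, so that the size of one gate becomes negligible.

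\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
Membership follows from Proposition \ref{prop:clausal}. For hardness, let $\Psi=\exists x\forall y\,\neg\varphi$ with $|x|=s\ge1$. Call $x$ a \emph{witness} if $\varphi(x,\cdot)$ is unsatisfiable. Let $c$ be the constant of Theorem \ref{thm:disp}, and fix a positive integer $\kappa$ with
\[
\eta:=1-2(c+1)/\kappa>\alpha.
\]
Let $t$ be the least power of two with $t>|\Psi|$ and $t\ge2\kappa\log_2t$. Put $\mu=\kappa\log_2t$ and $L=2^\mu=t^\kappa$, and identify $\{0,1\}^\mu$ with $\mathbb Z_L$.

\emph{The gate.} For $x\in\{0,1\}^s$, let
\[
H(x)=\bigcup_{j=1}^s\Gamma_\mu(x_1\cdots x_j0^{t-j})\subseteq\mathbb Z_L.
\]
Call $S\subseteq\mathbb Z_L$ \emph{sufficient} if $|S|>L/2$ or $H(x)\subseteq S$ for some witness $x$. Supersets of sufficient sets are sufficient.

Being insufficient is an NP property. Indeed, let $|S|\le L/2$. By Theorem \ref{thm:disp}, for each $j$ fewer than $L^2$ strings $x'\in\{0,1\}^j$ satisfy $\Gamma_\mu(x'0^{t-j})\subseteq S$. Extending prefixes one bit at a time, we can list all $x$ with $H(x)\subseteq S$ in polynomial time. It remains to guess a model of $\varphi(x,\cdot)$ for each of them.

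Let $\Phi$, with variables $v_i$ $(i\in\mathbb Z_L)$, express insufficiency. A \emph{gate} with inputs $a_i$ $(i\in\mathbb Z_L)$ and output $o$ consists of the \emph{input clauses} $\neg a_i\vee v_i$ and of the clauses $o\vee C$ for $C$ in $\Phi$. The latter are split into 3-clauses as in Lemma \ref{lem:split}. All variables except the inputs and the output are private to the gate. An assignment of the inputs and the output extends to a model of the gate if and only if $o$ is true or the set of true inputs is insufficient. A gate has at most $L^{c'}$ clauses, for a constant $c'$.

\emph{The network.} Fix a positive integer $D$ with $\eta D\ge\alpha(D+c'+1)$. By padding $\Psi$, we may assume $L\ge D+2$. Take variables $w_{\ell,u}$ for $0\le\ell\le D$ and $u\in\mathbb Z_L^D$, and let $\mathbf 1_\ell$ denote the $\ell$-th unit vector. For every $u$, the base $K$ contains:
\begin{itemize}
\item the unit clauses $w_{0,u}$ and $\neg w_{D,u}$;
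\item for each $\ell\in[D]$, a gate with output $w_{\ell,u}$ and inputs $a_i=w_{\ell-1,\,u+i\mathbf 1_\ell}$.
\end{itemize}
It is built in polynomial time and has $n\le L^D(2+DL^{c'})\le L^{D+c'+1}$ clauses. It is inconsistent, since the set $\mathbb Z_L$ is sufficient.

\emph{If $\Psi$ is true.} Let $x$ be a witness and $H=H(x)\cup\{0\}$, so that $|H|\le st^c+1\le t^{c+1}$. Choose a maximal set $Y\subseteq\mathbb Z_L$ whose translates $y+H$ $(y\in Y)$ are pairwise disjoint. Maximality gives $Y+H-H=\mathbb Z_L$, and hence $|Y|\ge L/|H|^2\ge L^\eta$.

For $p\in Y^D$, put $X_\ell=p+(\{0\}^\ell\times H^{D-\ell})$. Let $K_p$ consist of $\neg w_{D,p}$, the units $w_{0,u}$ with $u\in X_0$, and the gates with output $w_{\ell,u}$ for $\ell\in[D]$ and $u\in X_\ell$, from which the input clauses with $i\notin H$ are removed. If $u\in X_\ell$ and $i\in H$, then $u+i\mathbf 1_\ell\in X_{\ell-1}$. Since $H$ is sufficient, induction on $\ell$ shows that a model of $K_p$ would make $w_{\ell,u}$ true for all $u\in X_\ell$. As $X_D=\{p\}$, the set $K_p$ is inconsistent.

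Every variable of $K_p$ is some $w_{\ell,u}$ with $u\in p+H^D$, or is private to the gate with such an output. The sets $p+H^D$ are pairwise disjoint, so the sets $K_p$ share no variable. By Proposition \ref{prop:clausal},
\[
\ID(K)\ge|Y|^D\ge L^{\eta D}\ge n^\alpha.
\]

\emph{If $\Psi$ is false.} Now a set is sufficient exactly when it has more than $L/2$ elements. For an inconsistent $M\subseteq K$, say that $w_{0,u}$ is \emph{$M$-marked} if this unit clause is in $M$. For $\ell\ge1$, say that $w_{\ell,u}$ is $M$-marked if more than half of its inputs are. Making exactly the marked variables $w_{\ell,u}$ true satisfies the units $w_{0,u}$ of $M$ and extends to a model of all gates. Since $M$ is inconsistent, some $w_{D,u}$ is $M$-marked.

Let $M$ and $M'$ be inconsistent subsets of $K$. We claim that for each $\ell$ there are an $M$-marked $w_{\ell,u}$ and an $M'$-marked $w_{\ell,u'}$ such that $u$ and $u'$ agree in all coordinates greater than $\ell$. We have just shown this for $\ell=D$. Assume it for some $\ell\ge1$. The $M$-marked inputs of $w_{\ell,u}$ take more than half of the possible values in coordinate $\ell$, and so do the $M'$-marked inputs of $w_{\ell,u'}$. Choosing a common value proves the claim for $\ell-1$, because the other coordinates do not change.

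For $\ell=0$, the claim says that $M$ and $M'$ share a unit clause. Thus no two MUSes are disjoint, and $\ID(K)=1<n^\beta$.
\end{proof}

This result bears on the 0/1 linear programs and MinCostSAT instances of \cite{JMRSS14}, which are built from the list of all MUSes. Optima of such instances can be computed in polynomial time with an NP oracle. Unless $\Sigma_2^p=\mathrm{P}^{\NP}$, no encoding of either kind built in polynomial time from a set of 3-clauses can always have an optimum that approximates $\ID$ within $n^{1-\varepsilon}$.

\section{Conclusion}\label{sec:conclusion}

We have classified the gap problems of the distribution index for all fixed rational exponents $0<\beta\le\alpha<1$. For general bases, the line $\beta=2\alpha-1$ separates the $\Sigma_3^p$-complete problems from the $\EE$-complete ones. Unless the polynomial hierarchy collapses, $1/2$ is therefore the exact exponent at which approximation stops being $\Sigma_3^p$-hard. For sets of clauses, closed packings are families of variable-disjoint MUSes, and every gap problem is $\Sigma_2^p$-complete.

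Two questions remain in the region $\beta\le2\alpha-1$. For formulae of constant size, our results give $\Sigma_2^p$-hardness and membership in $\EE$, but the proof of $\EE$-hardness uses long formulae. For Horn formulae, we do not know whether the upper bound $\MA$ can be improved to NP without a derandomization hypothesis.

\begin{thebibliography}{99}

\bibitem{CLN13} P.~Chalermsook, B.~Laekhanukit and D.~Nanongkai. Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more. In \emph{SODA}, 2013.

\bibitem{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM}, 56(4), 2009.

\bibitem{HK10} A.~Hunter and S.~Konieczny. On the measure of conflicts: Shapley inconsistency values. \emph{Artificial Intelligence}, 174(14):1007--1026, 2010.

\bibitem{JMR14} S.~Jabbour, Y.~Ma and B.~Raddaoui. Inconsistency measurement thanks to MUS decomposition. In \emph{AAMAS}, 877--884, 2014.

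\bibitem{JMRSS14} S.~Jabbour, Y.~Ma, B.~Raddaoui, L.~Sa\"is and Y.~Salhi. On the measure of the conflicts: A MUS-decomposition based framework. arXiv:1406.0155, 2014.

\bibitem{JMRSS15} S.~Jabbour, Y.~Ma, B.~Raddaoui, L.~Sa\"is and Y.~Salhi. On structure-based inconsistency measures and their computations via closed set packing. In \emph{AAMAS}, 1749--1750, 2015.

\bibitem{JMRSS16} S.~Jabbour, Y.~Ma, B.~Raddaoui, L.~Sa\"is and Y.~Salhi. A MIS partition based framework for measuring inconsistency. In \emph{KR}, 2016.

\bibitem{KM78} M.~G.~Karpovsky and V.~D.~Milman. Coordinate density of sets of vectors. \emph{Discrete Mathematics}, 24:177--184, 1978.

\bibitem{MU02} E.~Mossel and C.~Umans. On the complexity of approximating the VC dimension. \emph{Journal of Computer and System Sciences}, 65(4):660--671, 2002.

\bibitem{Sto76} L.~J.~Stockmeyer. The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1):1--22, 1976.

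\bibitem{TW19} M.~Thimm and J.~P.~Wallner. On the complexity of inconsistency measurement. \emph{Artificial Intelligence}, 275:411--456, 2019.

\bibitem{Uma99} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.

\bibitem{Wra76} C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1):23--33, 1976.

\end{thebibliography}
\end{document}
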